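\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\loc}[1]{\langle #1 \rangle}

\begin{document}
\title[Uniqueness and localization in variational data assimilation]{Uniqueness and localization in non-convex variational data assimilation with random data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the 4D-Var initialization problem for quasilinear parabolic equations on $\R^d$, observed by an arbitrarily large network of local sensors. The nonlinearities have bounded first and second derivatives, and the prior mean and the observations carry independent Gaussian errors. We prove that the expected influence of distant observations on the \emph{global} minimizer decays exponentially in two situations: 1) $d=1$, with no smallness assumption; 2) $d$ is arbitrary and the prior covariance is sufficiently smooth and small, with a threshold independent of the network. For $d=1$ the problem with infinitely many sensors almost surely has a unique minimizer of polynomial growth. These results do not come from convexity. For a class of equations that includes $y_t=\Delta y+\sin y$, and a bounded Lipschitz true state, a cube of sensors typically produces exponentially many local minima, however small the prior covariance.
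\end{abstract}

\maketitle

\section{Introduction}
Variational data assimilation estimates the initial state $u$ of an evolution equation from a prior guess $u_0$ and noisy observations $z_1,\ldots,z_N$ of the solution $y$. The 4D-Var estimate minimizes
\begin{align*}
	\frac12\sum_{l=1}^N\left|R^{-1/2}\left(Hy(t_l)-z_l\right)\right|^2+\frac1{2\sigma^2}\|u-u_0\|_V^2,
\end{align*}
where $H$ is the observation operator, $R$ is the observational covariance and the last term comes from a Gaussian prior. For a nonlinear equation this functional need not be convex. Following work of White \cite{W93}, Cox \cite{C13} proved for parabolic equations on an interval that the minimizer is unique if $t_N$ or $\sigma$ is small, and constructed data for which there is a critical point of large Morse index. It is now known that suitable data produce several global minimizers \cite{CH22,P23}, and that in finite-dimensional problems such data are exceptional under appropriate hypotheses \cite{B17}.

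The thresholds in \cite{C13} depend on $H$ and on the size of the data. In applications the domain is many correlation lengths wide and the sensors are numerous, so the data are bound to be unfavorable somewhere. The absence of exact ties is then of limited use, since two very different states could have nearly equal cost and a remote observation could decide between them. What one needs is that the estimate at a point be essentially determined by the observations near that point. This is the premise of local analysis schemes such as \cite{HKS07}.

The purpose of this paper is to prove that premise for the global minimizer, when the nonlinearities have bounded derivatives and both $u_0$ and the observations are random. On the line it holds for every assimilation window and noise level. In higher dimensions it holds for smooth priors and small $\sigma$. For many equations the functional has exponentially many local minima in both regimes.

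Exponential decay of sensitivity is known for local solutions of nonlinear programs under uniform second-order conditions \cite{SAZ22}. Related convergence results for most probable paths of hidden Markov models assume convexity \cite{CR11,WJD18} or a finite state space \cite{LK08}. That randomness can replace convexity is familiar from disordered systems \cite{AW90}. Quantitative results for general spin systems control spatial averages \cite{DHP21}, and uniqueness for a random double-well functional has been proved using a comparison principle \cite{DO10}. Closest to our one-dimensional result is the theory of minimizers of randomly forced Lagrangians on a torus \cite{EKMS00,IKZ20}, from which we take the idea of using stretches where the noise is small. That theory rests on a finite-dimensional Euler--Lagrange flow. Here every unit interval carries infinitely many unknowns, and every observation depends on the whole initial state. Our main new tool is Lemma \ref{lem:iso}, a version of the isolation lemma of \cite{MVV87} for many simultaneous near-ties of unrelated sizes. In higher dimensions we use a self-avoiding path expansion, as \cite{GGW14} does for discrete variables, and handle continuous variables through the $L^1$ contraction property of Burgers' equation.

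\subsection{Some notation and conventions}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\R^d)$. Points of $\R^d$ are measured in the maximum norm and data vectors in the Euclidean norm. For $i\in\Z^d$ let $|v|_i$ be the $L^2$ norm of $v$ on the cell $Q_i=i+[0,1]^d$. We call $v$ \emph{tempered} if $|v|_i$ grows at most polynomially. Functions on $\Z^d$ are identified with functions that are constant on cells. We set
\begin{align*}
	[\varphi]_j:=\sup_x e^{-|x-j|/2}|\varphi(x)|,\qquad \loc{w}_j:=\sum_i e^{-|i-j|/2}|w|_i .
\end{align*}
Positive constants $C,c$ may depend on the quantities $d,f,r,K,H,R,N,t_N,D$ introduced below and on an upper bound for $\sigma$. They do not depend on the network or, except in Theorem \ref{thm:non}, on the true state. Events defined by the existence of a minimizer with some property are projections of Borel sets, hence measurable in the completed probability space.

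\section{Statement of results}
We consider mild solutions of
\begin{align}
	y_t+\operatorname{div}f(y)=\Delta y+r(y),\qquad y(0)=u, \label{eqn:evol}
\end{align}
on $\R^d$, where $f$ and $r$ are $C^2$ with bounded first and second derivatives. Thus Burgers' flux is covered only after it is modified for large $|y|$.

Let $H:C(Q_0)\to\R^q$ be bounded and linear, let $R$ be positive definite, and fix $0<t_1<\cdots<t_N$. The sensor at $j\in\Z^d$ has the normalized output
\begin{align*}
	G_j(u):=\left(R^{-1/2}Hy(j+\cdot\,,t_l)\right)_{l=1}^N\in\R^{Nq}.
\end{align*}

The prior covariance is $\sigma^2KK^*$, where $K$ is convolution with a nonzero kernel $\kappa\in L^2$. We assume that $K$ maps white noise to a continuous random field, and that for some orthonormal basis $\{e_m\}_{m\ge1}$ of $L^2(Q_0)$ and some $\beta\ge1$,
\begin{align}
	|Ke_m(x)|\le Cm^{-\beta}e^{-|x|}. \label{eqn:K}
\end{align}
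For $d=1$ the kernel $e^{-x}1_{x>0}$ and the sine basis give $\beta=1$. This is the covariance $\sigma^2(1-\Delta)^{-1}$, the whole-line counterpart of the $H^1$ prior in \cite{C13}. In any dimension, a Gaussian kernel and the Legendre basis satisfy (\ref{eqn:K}) for every $\beta$.

The true state $u^\dagger$ is any continuous function of polynomial growth. The data are those of a twin experiment:
\begin{align}
	u_0=u^\dagger+\sigma K\xi,\qquad z_j=G_j(u^\dagger)+\bar z_j+\zeta_j. \label{eqn:data}
\end{align}
Here $\xi$ is white noise, the $\zeta_j$ are standard Gaussian vectors, all of these are independent, and $\bar z_j$ is a deterministic bias with $|\bar z_j|\le D$. Writing $u=u_0+\sigma Kv$, the cost functional of a network $\Lambda\subset\Z^d$ is
\begin{align}
	J_\Lambda(v):=\frac12\|v\|^2+\frac12\sum_{j\in\Lambda}|\rho_j(v)|^2,\qquad \rho_j(v):=G_j(u_0+\sigma Kv)-z_j. \label{eqn:cost}
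\end{align}
For finite $\Lambda$ it almost surely has a unique global minimizer (Proposition \ref{prop:finite}), and we denote the corresponding state by $u_\Lambda$. These assumptions are in force throughout.

Our first result needs no smallness condition.

\begin{theorem}\label{thm:line}
Let $d=1$ and let $\sigma>0$ be arbitrary. If two finite networks $\Lambda,\Lambda'$ contain the same sensors within distance $n$ of $j$, then
\begin{align}
	\E\,[u_\Lambda-u_{\Lambda'}]_j\le Ce^{-cn}. \label{eqn:decay}
\end{align}
\end{theorem}

For infinite $\Lambda$ the sum in (\ref{eqn:cost}) need not converge. However, the termwise difference $J_\Lambda(v+w)-J_\Lambda(v)$ converges absolutely when $v$ is tempered and $w\in L^2$ has compact support. We call a tempered $v$ a \emph{ground state} if all such differences are nonnegative.

\begin{theorem}\label{thm:infinite}
Let $d=1$, $\sigma>0$ and $\Lambda\subset\Z$. Almost surely $J_\Lambda$ has exactly one ground state. With $u_\Lambda$ defined by it, (\ref{eqn:decay}) also holds for infinite networks.
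\end{theorem}

In higher dimensions we obtain a counterpart of the small-covariance theorem of \cite{C13} whose threshold does not deteriorate as the network grows.

\begin{theorem}\label{thm:small}
Let $d\ge1$ and $\beta>1$. There is a constant $\sigma_0>0$, independent of the networks and of $u^\dagger$, such that for $\sigma<\sigma_0$ the estimate (\ref{eqn:decay}) holds for all finite $\Lambda,\Lambda'$ that agree within distance $n$ of $j$.
\end{theorem}

These theorems justify domain decomposition. Suppose that for each of $M$ cells one finds the global minimizer using only the sensors within distance $C\log(2M/\epsilon)$. By Markov's inequality, with probability at least $1-\epsilon$ all of these local estimates are uniformly within $\epsilon$ of $u_\Lambda$ on their own cells.

Our last result shows that local minimizers behave very differently, even for typical data and small $\sigma$.

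\begin{theorem}\label{thm:non}
Let $d\ge1$, $\sigma>0$, $H\ne0$, and let $u^\dagger$ be bounded and Lipschitz. Suppose that $r(0)=0$, that $f$ and $r$ are not both affine, and that $f''$ and $r''$ vanish along some spatially constant solution of (\ref{eqn:evol}) for $0\le t\le t_N$. Then there is $c>0$ such that, for every cube $\Lambda=\{|j|\le n\}$, with probability at least $1-2e^{-c|\Lambda|}$ the functional $J_\Lambda$ has at least $e^{c|\Lambda|}$ local minimizers. The corresponding states can be chosen at mutual distance at least $c$ in $L^\infty$.
\end{theorem}

The required constant solution exists if $f$ and $r$ are odd, or if both are affine for large $y$. We make no claim about large $\sigma$ when $d\ge2$, or about a deterministic prior mean. The rate $c$ that our proof gives in Theorem \ref{thm:line} is very small.

\section{The variational framework}
We first show that each observation depends mainly on the nearby part of the initial state.

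\begin{lemma}\label{lem:pde}
On continuous functions with $[u]_j<\infty$ the map $G_j$ is differentiable, and
\begin{align*}
	|DG_j(u)\varphi|\le C[\varphi]_j,\qquad |(DG_j(u)-DG_j(u'))\varphi|\le C[u-u']_j[\varphi]_j.
\end{align*}
If $f''$ and $r''$ vanish along the solution with constant initial value $\bar c$, then
\begin{align}
	\mathcal N_j(\varphi):=G_j(\bar c+\varphi)-G_j(\bar c)-DG_j(\bar c)\varphi=o\left([\varphi]_j^2\right). \label{eqn:flat}
\end{align}
\end{lemma}

\begin{proof}
Let $\|\varphi\|_a=\sup e^{-a|x-j|}|\varphi(x)|$ with $a\le2$. The operators $e^{t\Delta}$ and $\sqrt t\,\nabla e^{t\Delta}$ are uniformly bounded in this norm for $t\le t_N$, so Duhamel's formula has a unique solution. If $A$ and $B$ are bounded and $\omega_t+\operatorname{div}(A\omega+g_1)=\Delta\omega+B\omega+g_2$, the singular Gronwall inequality \cite[\S7.1]{H81} gives
\begin{align*}
	\sup_t\|\omega\|_a\le C\Big(\|\omega(0)\|_a+\sup_t\|g_1\|_a+\sup_t\|g_2\|_a\Big).
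\end{align*}
With $a=1/2$ this bounds the difference $y'-y$ of two solutions, and the solution $\eta$ of the linearized equation. With $a=1$ it bounds the Taylor remainder $y'-y-\eta$, whose sources are $O(|y'-y|^2)$, and the difference of two linearized solutions, whose sources are $O(|y'-y||\eta|)$.

In the last assertion the sources are at most $C\,m(C[\varphi]_je^{|x-j|/2})\,[\varphi]_j^2e^{|x-j|}$, where $m$ is bounded and nondecreasing with $m(0^+)=0$. This is $o([\varphi]_j^2)$ in the norm with $a=2$.
\end{proof}

Let $e_{i,m}$ be the translate of $e_m$ to $Q_i$. By (\ref{eqn:K}),
\begin{align}
	[Kw]_j\le C\sum_{i,m}m^{-\beta}e^{-|i-j|/2}|(w,e_{i,m})|\le C\loc w_j, \label{eqn:Kw}
\end{align}
and consequently
\begin{align}
	|D\rho_j(v)w|\le C\loc w_j,\qquad |(D\rho_j(v)-D\rho_j(v'))w|\le C\loc{v-v'}_j\loc w_j. \label{eqn:rho}
\end{align}
When $w=e_{i,m}$, the factor $\loc w_j$ in (\ref{eqn:rho}) can be replaced by $\sigma m^{-\beta}e^{-|i-j|/2}$. A ground state satisfies the Euler--Lagrange equation
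\begin{align}
	(v,w)+\sum_{j\in\Lambda}\rho_j(v)\cdot D\rho_j(v)w=0 \label{eqn:EL}
\end{align}
for compactly supported $w$, and so for exponentially decaying $w$.

The residuals depend on $\xi$ and $v$ only through $\xi+v$. In that variable the noise $\xi$ enters the cost as a linear term. This is the probabilistic form of the observation in \cite{C13} that the prior mean changes the gradient of the cost but not its Hessian. For an index $a=(i,m)$ we write $v_a=(v,e_a)$ and $\xi_a=(\xi,e_a)$.

\begin{prop}\label{prop:finite}
Let $\Lambda$ be finite and let $S$ be a finite set of indices. Then $J_\Lambda$ attains its minimum on $\{v\in L^2: v_a=0\text{ for }a\in S\}$, almost surely at a single point.
\end{prop}

\begin{proof}
By (\ref{eqn:Kw}) each $\rho_j$ is weakly sequentially continuous, which gives existence. Fix $a\notin S$ and all the noise except $s=\xi_a$. Let $F(b)$ be the minimum value when $S$ is replaced by $S\cup\{a\}$ and $\xi_a$ by $b$. For every minimizer $v$,
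\begin{align}
	s+v_a\quad\text{minimizes}\quad b\mapsto\tfrac12(b-s)^2+F(b). \label{eqn:hopf}
\end{align}
The set of minimizers in (\ref{eqn:hopf}) is monotone in $s$, so it is a single point for all but countably many $s$. There are countably many $a$, and the claim follows.
\end{proof}

\section{Analytic preliminaries}
We fix a small $\mu\le1/16$, as required in Lemmas \ref{lem:apriori} and \ref{lem:swap}, and put $\nu=\mu/5$. The local size of the innovations $\rho_j(0)$ is measured by
\begin{align*}
	I(x):=\sum_je^{-\nu|j-x|}|\rho_j(0)|^2,\qquad x\in\Z^d.
\end{align*}

\begin{lemma}\label{lem:apriori}
Let $v$ be tempered and $E_i=|v|_i^2+1_\Lambda(i)|\rho_i(v)|^2$. Let $B_t=\{i:e^{-\nu|i-x|}>t\}$, and suppose $J_\Lambda(v-v1_{B_t})-J_\Lambda(v)\ge-\gamma(t)$ for $0<t<1$. Then
\begin{align*}
	\sum_ie^{-\nu|i-x|}E_i\le4I(x)+4\int_0^1\gamma(t)\,dt.
\end{align*}
In particular, ground states and the minimizers in Proposition \ref{prop:finite} satisfy
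\begin{align}
	E_i\le4I(x)e^{\nu|i-x|}\qquad\text{for all }i,x. \label{eqn:apriori}
\end{align}
\end{lemma}

\begin{proof}
For $j\in B_t$ we compare $\rho_j(v-v1_{B_t})$ with $\rho_j(0)$, and for $j\notin B_t$ we compare it with $\rho_j(v)$. By (\ref{eqn:rho}) and the Cauchy--Schwarz inequality,
\begin{align*}
	\sum_{i\in B_t}E_i\le2\sum_{j\in B_t}|\rho_j(0)|^2+2\gamma(t)+C\sum_{i\in B_t,\,j\notin B_t}e^{-|i-j|/2}(E_i+E_j).
\end{align*}
Integrate in $t$ and set $\omega_i=e^{-\nu|i-x|}$. The last term becomes $C\sum_{i,j}|\omega_i-\omega_j|e^{-|i-j|/2}E_i$. Since $|\omega_i-\omega_j|\le\nu|i-j|e^{|i-j|/4}\omega_i$, this is at most $\frac12\sum\omega_iE_i$ for small $\nu$.
\end{proof}

In the next two lemmas $d=1$, and we assume
\begin{align}
	|\rho_j(0)|^2\le n+|j|\qquad\text{for all }j, \label{eqn:moderate}
\end{align}
so that $I(j)\le C(n+|j|)$. We put $\Lambda_n=\Lambda\cap[-n,n]$ and $J=J_{\Lambda_n}$. Let $v$ be a global minimizer of $J$ and $v'$ a ground state of $J_\Lambda$, with residuals $\rho_j$ and $\rho_j'$. Define
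\begin{align*}
	\delta:=v'-v,\qquad M(x):=\max_ie^{-\mu|i-x|}|\delta|_i^2.
\end{align*}
Given $\epsilon\le1/16$, we call $x$ \emph{quiet} if $I(x)\le\epsilon$. For $U\subset\Z$ let $\partial U$ be the set of $x$ such that exactly one of $x-1,x$ lies in $U$. It costs little to switch between $v$ and $v'$ at a quiet site.

\begin{lemma}\label{lem:swap}
If $U$ is finite and $\partial U\subset[-n/2,n/2]$ consists of quiet sites, then
\begin{align*}
	J(v+\delta1_U)-\min J\le C_1\sum_{x\in\partial U}\left(\epsilon^2M(x)+ne^{-\mu n}\right),
\end{align*}
where $C_1$ does not depend on $\epsilon$.
\end{lemma}

\begin{proof}
Fix $x\in\partial U$ and let
\begin{align*}
	\omega_i=e^{-2\mu|i-x|},\qquad\Theta(x)=\sum_i\omega_i|\delta|_i^2,\qquad P_j=\sum_ie^{-|i-j|/4}|\delta|_i^2.
\end{align*}
With constants independent of $\mu$ we have
\begin{align*}
	\loc\delta_j^2\le CP_j,\qquad\loc{(\omega-\omega_j)\delta}_j\le C\mu\,\omega_jP_j^{1/2},\qquad\sum_j\omega_jP_j\le C\Theta(x).
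\end{align*}
Subtract the two equations (\ref{eqn:EL}) with $w=\omega\delta$. By (\ref{eqn:apriori}) and (\ref{eqn:moderate}) the sensors with $|j|>n$ contribute $O(ne^{-\mu n})$. Therefore
\begin{align*}
	\Theta(x)+\sum_{j\in\Lambda_n}\Big[(\rho_j'-\rho_j)\cdot D\rho_j(v)+\rho_j'\cdot\big(D\rho_j(v')-D\rho_j(v)\big)\Big](\omega\delta)=O(ne^{-\mu n}).
\end{align*}
Now $D\rho_j(v)(\omega\delta)=\omega_j\big(\rho_j'-\rho_j+O(P_j)+O(\mu P_j^{1/2})\big)$. Discarding the nonnegative terms $\omega_j|\rho_j'-\rho_j|^2$, we find
\begin{align*}
	\Theta(x)\le C\sum_{j\in\Lambda_n}\left(\mu+|\rho_j|+|\rho_j'|\right)\omega_jP_j+O(ne^{-\mu n}).
\end{align*}
We apply $t\le\mu+\mu^{-3}t^4$ to the residuals, and fix $\mu$ so small that the terms containing the factor $\mu$ can be absorbed on the left. Since $|\rho_j|^4+|\rho_j'|^4\le32\epsilon^2e^{2\nu|j-x|}$, $P_j\le CM(x)e^{\mu|j-x|}$ and $2\nu<\mu$, this yields
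\begin{align}
	\Theta(x)\le C\epsilon^2M(x)+Cne^{-\mu n}. \label{eqn:theta}
\end{align}

Next let $w=\delta1_U$ and $\bar w=\delta-w$. As $v'$ is a ground state,
\begin{align*}
	J(v+w)-J(v)\le J(v+w)-J(v)+J_\Lambda(v'-w)-J_\Lambda(v').
\end{align*}
On the right the prior terms cancel, and the sensors with $|j|>n$ contribute $O(ne^{-n/4})$, or zero if $U$ is empty. A sensor $j\in\Lambda_n$ contributes the mixed second difference of $\frac12|\rho_j|^2$ in the directions $w$ and $\bar w$. By (\ref{eqn:rho}) this is at most
\begin{align*}
	C\left(1+|\rho_j|+\loc\delta_j\right)\sum_{i\in U,\,i'\notin U}e^{-(|i-j|+|i'-j|)/2}|\delta|_i|\delta|_{i'}.
\end{align*}
Some $x\in\partial U$ lies between $i$ and $i'$. For this $x$ the prefactor is at most $Ce^{\nu|j-x|/2}$, and $|i-j|+|i'-j|$ is at least both $|j-x|$ and $|i-x|+|i'-x|$. The sum over $j$ is thus bounded by
\begin{align*}
	C\sum_{x\in\partial U}\Big(\sum_ie^{-|i-x|/4}|\delta|_i\Big)^2\le C\sum_{x\in\partial U}\Theta(x),
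\end{align*}
and (\ref{eqn:theta}) completes the proof.
\end{proof}

Where $M(x)$ is attained, the difference $\delta$ is visible in a low mode.

\begin{lemma}\label{lem:mode}
Suppose $M(x)\ge e^{-\mu n}$ is attained at $i$, with $|i|\le n/2$, and let $A\ge(1+I(x))^{1/2}e^{\nu|i-x|/2}$. Then $|v|_i,|v'|_i\le2A$, and there is $m\le CA^2$ such that
\begin{align*}
	(\delta,e_{i,m})^2\ge cA^{-2}e^{\mu|i-x|}M(x).
\end{align*}
\end{lemma}

\begin{proof}
The first claim is (\ref{eqn:apriori}), which also gives $1+|\rho_j'|\le3Ae^{\nu|j-i|/2}$ for $j\in\Lambda$. The choice of $i$ gives $|\delta|_{i'}^2\le e^{\mu|i'-i|}|\delta|_i^2$, hence $\loc\delta_j\le Ce^{\mu|j-i|/2}|\delta|_i$. Subtracting the equations (\ref{eqn:EL}) with $w=e_{i,m}$, we obtain
\begin{align*}
	|(\delta,e_{i,m})|\le\frac Cm\left(A|\delta|_i+\sqrt n\,e^{-n/4}\right)\le\frac{CA}m|\delta|_i.
\end{align*}
The first $CA^2$ modes therefore carry at least half of $|\delta|_i^2=e^{\mu|i-x|}M(x)$.
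\end{proof}

For Theorem \ref{thm:small} we need an averaged stability estimate for (\ref{eqn:hopf}), which remains valid when the minimizer jumps.

\begin{lemma}\label{lem:contract}
Let $F_1,F_2:\R\to\R$ be locally Lipschitz and let $A>0$ be $\frac12$-Lipschitz. Suppose that for every $s$ the function $\frac12(b-s)^2+F_k(b)$ has a minimizer $b_k(s)$ with $|b_k(s)-s|<A(s)$. Then for every Borel function $W\ge0$,
\begin{align*}
	\int W(s)|b_1(s)-b_2(s)|\,ds\le\int\sup_{|t|\le2A(b)}W(b+t)\;|F_1'(b)-F_2'(b)|\,db.
\end{align*}
\end{lemma}

\begin{proof}
If $F_k$ is globally Lipschitz, the Lax--Oleinik formula says that $s-b_k(s)$ is the entropy solution at time one of the inviscid Burgers equation with initial value $F_k'$. The $L^1$ distance between two bounded entropy solutions does not increase \cite{K70}, so $\int|b_1-b_2|\le\int|F_1'-F_2'|$.

In general, let $\Gamma$ be a bounded interval and extend each $F_k|_\Gamma$ continuously by constants. If $\Gamma_s:=(s-A(s),s+A(s))\subset\Gamma$, then $b_k(s)$ is still a minimizer. Hence
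\begin{align*}
	\int_{\{s:\Gamma_s\subset\Gamma\}}|b_1-b_2|\,ds\le\int_\Gamma|F_1'-F_2'|\,db,
\end{align*}
and this extends to unbounded intervals by monotone convergence. Sum over the components of the open set $\bigcup_{W(s)>\tau}\Gamma_s$. If $b\in\Gamma_s$ then $|b-s|\le2A(b)$, so the supremum in the statement exceeds $\tau$ on this set. Integration in $\tau$ gives the result.
\end{proof}

\section{Probabilistic preliminaries}
We call a random variable $Z$ \emph{$A$-Lipschitz} if shifting $(\xi,\zeta)$ by an element of $L^2\times\ell^2$ of norm $h$ changes $Z$ by at most $Ah$. The Gaussian concentration inequality \cite[\S4.5]{B98} states that then
\begin{align}
	\PP(|Z-\E Z|>t)\le2e^{-t^2/2A^2}. \label{eqn:conc}
\end{align}
By Lemma \ref{lem:pde} and (\ref{eqn:Kw}), the sequences $\{\rho_j(0)\}$, $\{[K\xi]_j\}$ and $\{I(x)^{1/2}\}$ are $C$-Lipschitz when their changes are measured in $\ell^2$. Also $|\rho_j(0)|\le D+C[K\xi]_j+|\zeta_j|$ has Gaussian tails, uniformly in $j$. Thus the innovations almost surely grow at most polynomially, and (\ref{eqn:moderate}) fails with probability at most $Ce^{-cn}$.

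We next show that rare local configurations occur with positive density. Throughout, $\chi$ is a Lipschitz function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\begin{lemma}\label{lem:many}
(i) Let $\theta_j$ be functions of $\xi$ with $\E|\theta_j|^2\le C$, and let $\mathcal A$ be an event determined by $\xi$ with $\PP(\mathcal A)\ge p>0$. Then for every $\epsilon>0$,
\begin{align*}
	\PP\Big(\mathcal A,\ \sum_je^{-\nu|j-x|}|\theta_j-\zeta_j|^2\le\epsilon\Big)\ge c(p,\epsilon)>0.
\end{align*}
(ii) Let $\{Z_x\}$ be nonnegative and $C$-Lipschitz in the $\ell^2$ sense, with $\PP(Z_x\le\epsilon)\ge p>0$ for all $x$. There is $c=c(p,\epsilon)>0$ such that, for any finite set $T$, with probability at least $1-2e^{-c|T|}$ at least $c|T|$ sites of $T$ have $Z_x\le2\epsilon$.
\end{lemma}

\begin{proof}
(i) By Markov's inequality there are $k$ and $A$ such that, with probability at least $p/2$, the event $\mathcal A$ occurs, the sum over $|j-x|>k$ is at most $\epsilon/2$, and $|\theta_j|\le A$ for $|j-x|\le k$. These conditions do not involve the $\zeta_j$ with $|j-x|\le k$. Those make the remaining sum at most $\epsilon/2$ with conditional probability bounded below.

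(ii) Apply (\ref{eqn:conc}) to $\sum_{x\in T}\chi(Z_x/\epsilon)$, which has mean at least $p|T|$ and is $C\epsilon^{-1}|T|^{1/2}$-Lipschitz.
\end{proof}

The next lemma says that the bounds for several near-ties multiply. The functional is arbitrary, so no independence between the ties is assumed.

\begin{lemma}\label{lem:iso}
Let $\Phi:L^2\to\R$ be continuous, let $\psi_1,\ldots,\psi_p\in L^2$, and suppose that $\Phi_s(w)=\Phi(w)-\sum_ks_k(w,\psi_k)$ has a finite infimum $m(s)$ for each $s\in\R^p$. Fix positive numbers $c_k,\lambda_k,A_k$. Let $\Omega$ be the set of $s$ for which there exist $a_k^\pm\in[s_k-A_k,s_k+A_k]$, with $a_k^+-a_k^-\ge\lambda_k$, having the following property. For every $T\subset\{1,\ldots,p\}$ and every choice of signs on $T$, some $w$ satisfies
\begin{align*}
	(w,\psi_k)=a_k^\pm\quad(k\in T),\qquad\Phi_s(w)\le m(s)+c(T),\qquad c(T):=\sum_{k\in T}c_k.
\end{align*}
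If the $s_k$ are independent $\mathcal N(0,\epsilon^2)$ variables, then for an absolute constant $C$,
\begin{align*}
	\PP(s\in\Omega)\le\prod_{k=1}^pC\Big(1+\frac{A_k}\epsilon\Big)\frac{c_k}{\lambda_k^2}.
\end{align*}
\end{lemma}

\begin{proof}
We may assume that $\lambda_k\le2A_k$ and, after rounding up, that each $c_k$ is a power of two. For $b$ in the grid $\prod_k(\lambda_k/2)\Z$, let $\Omega_b$ consist of those $s\in\Omega$ for which one can take $a_k^-\le b_k-\lambda_k/4$ and $a_k^+\ge b_k+\lambda_k/4$ for all $k$. These sets cover $\Omega$.

Suppose $s,s'\in\Omega_b$ agree outside $T$. Take the $w$ associated with $s$, $T$ and the signs of $s_k'-s_k$. Then
\begin{align*}
	m(s')\le\Phi_{s'}(w)\le m(s)+c(T)-(s'-s)\cdot b-\frac14\sum_{k\in T}\lambda_k|s_k'-s_k|.
\end{align*}
Adding the same inequality with $s$ and $s'$ exchanged gives
\begin{align}
	\sum_{k\in T}\lambda_k|s_k'-s_k|\le4c(T). \label{eqn:diam}
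\end{align}

For each value $\gamma$ of the $c_k$ let $\Gamma_\gamma=\{k:c_k=\gamma\}$ and $T_\gamma=\{k:c_k\le\gamma\}$. Once the coordinates outside $T_\gamma$ are fixed, (\ref{eqn:diam}) confines those in $\Gamma_\gamma$ to a weighted $\ell^1$ ball of volume
\begin{align*}
	\frac{(8c(T_\gamma))^{|\Gamma_\gamma|}}{|\Gamma_\gamma|!\prod_{k\in\Gamma_\gamma}\lambda_k}\le e^{c(T_\gamma)/\gamma}\prod_{k\in\Gamma_\gamma}\frac{8c_k}{\lambda_k}.
\end{align*}
Since the $\gamma$ are powers of two, $\sum_\gamma c(T_\gamma)/\gamma\le2p$. By Fubini's theorem the volume of $\Omega_b$ is at most $\prod_k8e^2c_k/\lambda_k$.

Finally, $|s_k-b_k|\le A_k$ on $\Omega_b$, and the $\mathcal N(0,\epsilon^2)$ density $\phi_\epsilon$ satisfies
\begin{align*}
	\sum_{b_k\in(\lambda_k/2)\Z}\ \sup_{|t-b_k|\le A_k}\phi_\epsilon(t)\le\frac C{\lambda_k}\Big(1+\frac{A_k}\epsilon\Big).
\end{align*}
Summing over $b$ proves the lemma.
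\end{proof}

\section{The uniqueness and localization theorems}

\subsection{The line}
We return to the setting of Lemmas \ref{lem:swap} and \ref{lem:mode}. If $v$ and $v'$ differ noticeably at the origin, switching between them at quiet sites produces either one extremely close tie or very many moderately close ones. Both are exponentially unlikely.

\begin{prop}\label{prop:main}
With probability at least $1-Ce^{-cn}$, every global minimizer $v$ of $J_{\Lambda_n}$ and every ground state $v'$ of $J_\Lambda$ satisfy $M(0)\le Ce^{-cn}$.
\end{prop}

\begin{proof}
The small number $\epsilon$ will be fixed at the end. In this proof, constants that depend on it carry a subscript. Set
\begin{align*}
	L=\lfloor-\log(4C_1\epsilon^2)\rfloor\ge1,
\end{align*}
and choose an integer $\ell_0>(L+1)/\mu$. We may assume that $n$ is large in terms of $\epsilon$ and that (\ref{eqn:moderate}) holds.

\emph{Step 1: quiet sites.} We use most of the noise to locate quiet sites and reserve the rest for Lemma \ref{lem:iso}, as in the sprinkling method of percolation theory. Write $\xi=\sqrt{1-\epsilon^2}\,\xi'+\epsilon\xi''$ with independent white noises, and let $I'$ be $I$ computed with $\xi''=0$. Then
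\begin{align*}
	I(x)^{1/2}\le I'(x)^{1/2}+C\epsilon Z_x,\qquad Z_x^2:=\sum_je^{-\nu|j-x|}[K\xi'']_j^2.
\end{align*}
By Lemma \ref{lem:many}, outside an event of probability $C_\epsilon e^{-c_\epsilon n}$, each of $\ell_0\Z\cap[1,n/2]$ and $\ell_0\Z\cap[-n/2,-1]$ contains $2\ell$ sites with $I'\le\epsilon/4$. Here $\ell=\lfloor c_\epsilon n\rfloor$, and we take $c_\epsilon\le\mu/4$. From now on we condition on $(\xi',\zeta)$ and fix such a set $X$ of $4\ell$ sites.

The variable $(\sum_{x\in X}Z_x^2)^{1/2}$ is $C$-Lipschitz in $\xi''$, with mean at most $C\sqrt\ell$. So $\sum_XZ_x^2\le C\ell$ except with probability $2e^{-\ell}$. In that case at most $C\epsilon\ell\le\ell$ sites of $X$ fail to be quiet, and $X$ contains quiet sites
\begin{align*}
	x_\ell^-<\cdots<x_1^-<0<x_1^+<\cdots<x_\ell^+.
\end{align*}
There are at most $16^\ell$ possibilities for this list. Put $B_0=\emptyset$, $B_k=[x_k^-,x_k^+)\cap\Z$ and $M_k=\max_\pm M(x_k^\pm)$. By (\ref{eqn:apriori}), $M_k\le16\epsilon\le1$.

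We will apply Lemma \ref{lem:iso} as follows. Given distinct basis functions $\psi_k$, condition on everything except $s_k=\epsilon(\xi'',\psi_k)$. In the variable $w=v+\sum s_k\psi_k$, the functional $J$ equals $\Phi_s(w)+|s|^2/2$, with $\Phi$ independent of $s$. The two values $a_k^\pm$ will be $s_k+(v,\psi_k)$ and $s_k+(v',\psi_k)$. All parameters of the lemma are handled by a union bound.

\emph{Step 2: one very close tie.} Suppose $M_k<e^{-2\ell}$ for some $k$, while $M(0)>e^{-\ell}$. Then $M(0)$ is attained at some $i\in B_k$, since otherwise $M(0)\le M_k$. Lemma \ref{lem:swap} gives $J(v+\delta1_{B_k})\le\min J+e^{-2\ell}$. Lemma \ref{lem:mode}, with $A=C\sqrt n\,e^{\nu|i|/2}$, gives a mode $m\le CA^2$ with $(\delta,e_{i,m})^2\ge cA^{-2}e^{\mu|i|-\ell}$. We apply Lemma \ref{lem:iso} with $p=1$ and sum over $m$ and $i$. As $5\nu=\mu$, this case has probability at most
\begin{align*}
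	C\epsilon^{-1}e^{-\ell}\sum_iA^5e^{-\mu|i|}\le C\epsilon^{-1}n^{5/2}e^{-\ell}.
\end{align*}

\emph{Step 3: many close ties.} It remains to bound the probability that $M_k\ge e^{-2\ell}$ for all $k$. Form two integer sequences from $\lceil\log M_k\rceil$, one by subtracting $L$ at the even indices and one by subtracting $L$ at the odd indices. Their difference has total variation $2L(\ell-1)$, so one of them, say $h$, satisfies
\begin{align}
	V(h):=\sum_{k<\ell}|h_{k+1}-h_k|\ge L(\ell-1),\qquad-2\ell-L\le h_k\le0. \label{eqn:profile}
\end{align}
Moreover, because $M_k\ge e^{-\mu n/2}$ and $n$ is large,
\begin{align}
	e^{h_k-1}\le M_k\le e^{h_k+L},\qquad2C_1\left(\epsilon^2M_k+ne^{-\mu n}\right)\le e^{-L}M_k\le e^{h_k}. \label{eqn:price}
\end{align}

Let $[a_1,b_1],\ldots,[a_p,b_p]$, with $a_k<b_k<a_{k+1}$, be the maximal intervals on which $h$ is strictly decreasing, and set $b_0=0$. Then $p\le\ell/2$ and
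\begin{align}
	\sum_{k=1}^p(h_{a_k}-h_{b_k})\ge\frac12\left(V(h)-2\ell-L\right). \label{eqn:descent}
\end{align}
Choose $x_k\in\{x_{a_k}^\pm\}$ with $M(x_k)=M_{a_k}$, and a cell $i_k$ attaining $M(x_k)$. We claim that
\begin{align}
	i_k\in B_{a_k+1}\setminus B_{a_k-1}\subset B_{b_k}\setminus B_{b_{k-1}}. \label{eqn:shell}
\end{align}
Otherwise a neighboring index $a=a_k\pm1$ would have $M_a\ge e^{\mu\ell_0}M_{a_k}$, because one of $x_a^\pm$ is closer to $i_k$ than $x_k$ by at least $\ell_0$. But $h_a\le h_{a_k}$, so (\ref{eqn:price}) gives $M_a\le e^{L+1}M_{a_k}$, a contradiction.

Let $A_k=\sqrt2\,e^{\nu|i_k-x_k|/2}$. Lemma \ref{lem:mode} provides $\psi_k=e_{i_k,m_k}$, with $m_k\le CA_k^2$, such that
\begin{align*}
	(\delta,\psi_k)^2\ge\lambda_k^2:=cA_k^{-2}e^{\mu|i_k-x_k|}e^{h_{a_k}}.
\end{align*}
Now take any $T\subset\{1,\ldots,p\}$. The nested intervals $B_{b_k}$, $k\in T$, divide the largest of them into $|T|$ shells. By (\ref{eqn:shell}), each shell contains exactly one of the cells $i_k$ with $k\in T$. By choosing a suitable union $U$ of shells, we can therefore make $v+\delta1_U$ agree with either $v$ or $v'$ on each of these cells, in any prescribed pattern. Lemma \ref{lem:swap} and (\ref{eqn:price}) give
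\begin{align*}
	J(v+\delta1_U)\le\min J+\sum_{k\in T}e^{h_{b_k}}.
\end{align*}
Thus the event of Lemma \ref{lem:iso} occurs, with parameters $e^{h_{b_k}}$, $\lambda_k$ and $2A_k$.

For a fixed list of sites and a fixed $h$, we sum the bound of that lemma over $m_k$, over distinct cells $i_k$, and over the two choices of each $x_k$. Since $A_k^5e^{-\mu|i_k-x_k|}$ is summable in $i_k$, (\ref{eqn:descent}) shows that the result is at most
\begin{align*}
	\prod_{k=1}^p\frac C\epsilon e^{h_{b_k}-h_{a_k}}\le\Big(\frac C\epsilon\Big)^{\ell/2}e^{\ell+L/2}e^{-V(h)/2}.
\end{align*}
The sum of $e^{-V(h)/2}$ over all sequences satisfying (\ref{eqn:profile}) is at most
\begin{align*}
	(2\ell+L+1)\,e^{-3L(\ell-1)/8}\Big(\sum_{t\in\Z}e^{-|t|/8}\Big)^{\ell-1},
\end{align*}
and $e^{-3L/8}\le C\epsilon^{3/4}$. Including the factor $16^\ell$, this case has probability at most $C_\epsilon\ell\,(C\epsilon^{1/4})^\ell$. We fix $\epsilon$ so that $C\epsilon^{1/4}\le1/2$. Outside the exceptional events, $M(0)\le e^{-\ell}$.
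\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:line} and \ref{thm:infinite}]
By (\ref{eqn:apriori}), a subsequence of the minimizers of $J_{\Lambda_n}$ converges weakly on every cell to a tempered function. By (\ref{eqn:Kw}) the residuals converge, and by dominated convergence the limit is a ground state of $J_\Lambda$.

We always have $M(0)\le16I(0)$ and $|\delta|_0+[\sigma K\delta]_0\le CM(0)^{1/2}$. Proposition \ref{prop:main} and the Cauchy--Schwarz inequality therefore give
\begin{align*}
	\E\sup_{v,v'}\left(|\delta|_0+[\sigma K\delta]_0\right)\le Ce^{-cn}.
\end{align*}
Letting $n\to\infty$, we see that almost surely all ground states agree on $Q_0$. The hypotheses are invariant under translation, so the same is true on every cell. Finally, (\ref{eqn:decay}) follows by comparing both networks with their common part within distance $n$ of $j$.
\end{proof}

\subsection{Arbitrary dimension}
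We now prove Theorem \ref{thm:small}, taking $j=0$ and $\sigma\le1$. The constants below do not depend on $\sigma$. For $a=(i,m)$ let $\alpha_a=m^{-\beta}$ and
\begin{align*}
	Y_a=Y_i:=1+\sum_j\varpi(i-j)|\rho_j(0)|,\qquad\varpi(i):=(1+|i|)^{-d-1}.
\end{align*}
Since $\varpi*\varpi\le C\varpi$, we have $\varpi*Y\le CY$. Also $I(j)^{1/2}\le CY_j$. A shift of $\xi$ by $\sum t_ae_a$ changes $Y_j$ by at most $C\sigma\sum_a\varpi(j-i)\alpha_a|t_a|$. Hence, for small $\sigma$,
\begin{align}
	|t_a|\le\alpha_aY_a(\xi)\text{ for all }a\quad\Longrightarrow\quad Y\Big(\xi+\sum t_ae_a\Big)\le2Y(\xi). \label{eqn:shift}
\end{align}

Let $v^S$ and $v'^S$ be the minimizers of Proposition \ref{prop:finite} for $\Lambda$ and $\Lambda'$, and let $\delta^S=v'^S-v^S$. Equation (\ref{eqn:EL}) holds with $w=e_a$ for $a\notin S$, so (\ref{eqn:rho}) and (\ref{eqn:apriori}) give
\begin{align}
	|v^S_a|,\ |v'^S_a|<A_a:=C_2\sigma\alpha_aY_a. \label{eqn:range}
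\end{align}
For small $\sigma$ the function $A_a$ is $\frac12$-Lipschitz in $\xi_a$.

Let $F_1,F_2$ be the functions in (\ref{eqn:hopf}) for the two networks. They are locally Lipschitz. At a point of differentiability, $F_1'(\xi_a)=\sum_{j\in\Lambda}\rho_j\cdot D\rho_je_a$, evaluated at $v^{S\cup\{a\}}$, and similarly for $F_2$. The networks differ only where $|j|>n$. Lemma \ref{lem:pde} and (\ref{eqn:Kw}) thus give, with $a'=(i',m')$,
\begin{align*}
	|F_1'-F_2'|\le C\sigma\alpha_aY_a\Big(e^{-(n-|i|)/8}+\sum_{a'\notin S\cup\{a\}}e^{-|i-i'|/4}\alpha_{a'}\big|\delta_{a'}^{S\cup\{a\}}\big|\Big).
\end{align*}
For a weight $W(\xi,\zeta)\ge0$ define
\begin{align*}
	T_aW:=Y_a\sup_{|t|\le2A_a}W(\xi+te_a,\zeta)\frac{\phi_1(\xi_a+t)}{\phi_1(\xi_a)},
\end{align*}
where $\phi_1$ is the standard Gaussian density. Applying Lemma \ref{lem:contract} to the integral over $\xi_a$, we obtain
\begin{align}
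	\E\big[W|\delta_a^S|\big]\le C\sigma\alpha_a\,\E\Big[T_aW\Big(e^{-(n-|i|)/8}+\sum_{a'\notin S\cup\{a\}}e^{-|i-i'|/4}\alpha_{a'}\big|\delta_{a'}^{S\cup\{a\}}\big|\Big)\Big]. \label{eqn:recursion}
\end{align}

We iterate this from $S=\emptyset$ and $W=1$. The result is a sum over sequences $a_0,\ldots,a_k$ of \emph{distinct} indices, with weights $T_{a_k}\cdots T_{a_0}1$. In such a weight each coordinate is shifted once. By induction and (\ref{eqn:shift}), the successive shifts satisfy $|t_a|\le4A_a(\xi)\le\alpha_aY_a(\xi)$, and $Y$ never exceeds $2Y(\xi)$. Therefore
\begin{align*}
	\Big(\prod_{l=0}^k\alpha_{a_l}\Big)T_{a_k}\cdots T_{a_0}1\le\prod_{l=0}^k2\alpha_{a_l}Y_{a_l}\exp\left(4C_2\sigma\alpha_{a_l}Y_{a_l}|\xi_{a_l}|\right).
\end{align*}
Let $Z^2=\sum_l(\alpha_{a_l}^2Y_{a_l}^2+\xi_{a_l}^2)$. Because the indices are distinct, $Z$ is $C$-Lipschitz, and $\E Z\le C\sqrt{k+1}$. By (\ref{eqn:conc}) there is a fixed $c_2>0$ with $\E e^{c_2Z^2}\le C^{k+1}$. If $4C_2\sigma\le c_2$, the product above is at most $C^{k+1}e^{c_2Z^2}$, so its expectation is at most $C^{k+1}$.

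Since $\beta>1$, the sum $\sum_{a'}e^{-|i-i'|/8}\alpha_{a'}$ is finite. By (\ref{eqn:range}) and the inequality $Y_aW\le T_aW$, the remainder after $k$ iterations of (\ref{eqn:recursion}) is at most $(C\sigma)^k$, which tends to zero for small $\sigma$. Using $|i_k|\le|i_0|+\sum_l|i_l-i_{l-1}|$ in the other terms, we arrive at
\begin{align*}
	\E|\delta^\emptyset_{a_0}|\le e^{-(n-|i_0|)/8}\sum_{k\ge0}(C\sigma)^{k+1}.
\end{align*}
Inserting this in (\ref{eqn:Kw}) gives $\E[u_\Lambda-u_{\Lambda'}]_0\le Ce^{-n/8}$. \qed

\section{The non-uniqueness theorem}
To prove Theorem \ref{thm:non} we construct a local pattern of data that creates a trap, and show that its occurrences can be used independently. As in \cite{C13}, a large observation is balanced by a shift of the prior mean. Constants may now depend on $\sigma$, $u^\dagger$ and the observation times.

We first check that $G_0$ is not affine on the Banach space $\mathcal X$ of continuous functions with $e^{-|x|/2}\varphi(x)\to0$, normed by $[\,\cdot\,]_0$. Let $c(t)$ solve $c'=r(c)$. At this constant solution the linearized flow up to time $t_1$ is the heat flow, multiplied by $\lambda=\exp\int_0^{t_1}r'(c)\,dt$ and translated by $b=\int_0^{t_1}f'(c)\,dt$. Suppose $G_0$ is affine. A nonzero row of $H$ is a measure whose Fourier transform is nonzero on a dense set, so $\lambda$ and $b$ are independent of $c(0)$. The time-$t_1$ map of the ODE is then $c\mapsto\lambda c$, whence $r(\lambda c)=\lambda r(c)$. Differentiating $b$ along the flow gives $f'(\lambda c)=f'(c)$. If $\lambda\ne1$, iteration towards $c=0$ shows that $r$ and $f$ are affine. If $\lambda=1$, all solutions of the scalar ODE are periodic, so $r=0$ and $f'=b/t_1$ is constant. Both cases are excluded by hypothesis.

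Next, the functions $Kw$ with $w\in L^2$ of compact support are dense in $\mathcal X$. Indeed, $\hat\kappa$ is real analytic and nonzero, so a measure annihilating them has vanishing Fourier transform. It follows that $K\xi$ has full support in $\mathcal X$. It also follows that $\mathcal N_0(\sigma Kw)\ne0$ for some compactly supported $w$, with $\mathcal N_0$ as in (\ref{eqn:flat}). Choose $p\in\R^{Nq}$ with
\begin{align*}
	p\cdot\mathcal N_0(\sigma Kw)\le-C_3-2,
\end{align*}
where $C_3$, specified below, does not depend on $p$. Let $g\in L^2$ represent the functional $v\mapsto p\cdot DG_0(\bar c)\sigma Kv$, so that $|g|_i\le C|p|e^{-|i|/2}$. We write $g_x$ and $w_x$ for translates. We will choose $\tau\le1$ small, then $\epsilon\le1$ small, and then an integer $\ell_0$ large.

Define
\begin{align*}
	Z_x^2:=[u_0-\sigma Kg_x-\bar c]_x^2+\sum_je^{-\nu|j-x|}\left|G_j(u_0-\sigma Kg_x)-z_j-p1_{j=x}\right|^2.
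\end{align*}
The translates of $u^\dagger$ are precompact in $\mathcal X$, so the first term is at most $\epsilon^2/2$ with probability bounded below uniformly in $x$. Lemma \ref{lem:many} then shows that
\begin{align*}
	X:=\{x\in\Lambda\cap\ell_0\Z^d:Z_x\le2\epsilon\}
\end{align*}
has at least $c|\Lambda|$ elements with probability at least $1-2e^{-c|\Lambda|}$. It suffices to find $2^{|X|}$ separated local minimizers.

Let $\tilde J$, $\tilde\rho_j$ and $\tilde I$ refer to the data $\tilde u_0=u_0-\sigma K\sum_Xg_x$ and $\tilde z_j=z_j+p1_X(j)$. Put $\tilde v=v+\sum_Xg_x$, so that $u=\tilde u_0+\sigma K\tilde v$. Expanding the squares gives
\begin{align*}
	J_\Lambda(v)=\tilde J(\tilde v)+\sum_{x\in X}p\cdot\mathcal N_x(u-\bar c)+\text{const}.
\end{align*}
For large $\ell_0$ we have $[\tilde u_0-\bar c]_x\le3\epsilon$ and $\tilde I(x)\le9\epsilon^2$ at every $x\in X$.

Given $S\subset X$, form $J^S$ by multiplying the terms with $x\in S$ in this sum by $\chi([u-\bar c]_x/\tau)$. Each term of the sum, modified or not, is $C|p|$-Lipschitz with respect to $[\,\cdot\,]_x$. The modified terms are uniformly $o(\tau^2)$ by (\ref{eqn:flat}). By the direct method $J^S$ has a global minimizer $\tilde v$. We claim that its state $u$ satisfies
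\begin{align}
	[u-\bar c]_x\le\tau/2\quad(x\in S),\qquad[u-\bar c]_x>\tau\quad(x\in X\setminus S). \label{eqn:wells}
\end{align}

Let $x\in S$ and $\Theta^2=\sum_ie^{-\nu|i-x|}|\tilde v|_i^2$. Lemma \ref{lem:apriori} applies to $\tilde J$ with
\begin{align*}
	\gamma(t)=o(\tau^2)+C|p|\sum_{x'\in X\setminus\{x\}}\loc{\tilde v1_{B_t}}_{x'}.
\end{align*}
By the Cauchy--Schwarz inequality the second term has integral at most $\theta\Theta$, where $\theta\to0$ as $\ell_0\to\infty$, uniformly in $X$. Thus $\Theta^2\le36\epsilon^2+o(\tau^2)+4\theta\Theta$. With our order of choices, $[u-\bar c]_x\le3\epsilon+C\Theta\le\tau/2$. In particular all the cutoffs equal one near $\tilde v$, so we have found a local minimizer of $J_\Lambda$.

Now let $x\in X\setminus S$, and suppose $[u-\bar c]_x\le\tau$. Then $|\tilde\rho_j(\tilde v)|\le Ce^{|j-x|/2}$, with $C$ independent of $p$. Since $\tilde v$ is a critical point, $J^S(\tilde v+w_x)-J^S(\tilde v)$ is the sum of the first-order Taylor remainders of its terms. By (\ref{eqn:rho}), the remainder of $\tilde J$ is at most
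\begin{align*}
	\frac12\|w\|^2+C\sum_j(1+|\tilde\rho_j(\tilde v)|)\loc{w_x}_j^2\le C_3,
\end{align*}
which defines $C_3$. The remainder of the term at $x$ is $p\cdot\mathcal N_0(\sigma Kw)+O(|p|\tau)$. The other sites of $X$ contribute at most $C|p|\sum_{x'\ne x}\loc{w_x}_{x'}$, which tends to zero as $\ell_0\to\infty$. The total is negative, contradicting minimality.

This proves (\ref{eqn:wells}). Different subsets $S$ therefore give local minimizers whose states are at least $\tau/2$ apart in $L^\infty$. \qed

\end{document}
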